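# Estimation of the incubation time distribution from the time of departure and the day of symptom onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the usual model for the incubation times of travelers, in which the infection time is uniform on an exposure interval, taken here to start at the beginning of a day. We ask what can be recovered if the time of departure is known exactly, but the onset of symptoms only to the day. The whole distribution is then identifiable, provided that departures occur at all times of day.

Suppose that the incubation time density is positive and continuous on $(0,m)$, for an integer $m$, and zero elsewhere. Under regularity conditions on the exit time density, we show that the nonparametric maximum likelihood estimator (MLE) converges at rate $n^{1/5}$ at non-integer points of $(0,m)$. The limit is the derivative of a system of $m$ coupled convex regressions in white noise. At these points the smoothed MLE and the density estimate, with suitable bandwidths, are asymptotically normal with explicit variances. We also determine minimax rates. In the simulation model of Groeneboom (2021), with onset recorded by day, the optimal rate for a twice continuously differentiable density is $n^{2/7}$ at the integers in $(0,m)$ and $n^{2/9}$ at its other points.

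## 1. Introduction

Backer et al. (2020) estimated the incubation time distribution of COVID-19 from the records of 88 travelers who had stayed in Wuhan, and Groeneboom (2021) reanalyzed these records nonparametrically. In the model of the latter paper, a traveler is exposed on an interval $[0,E]$ and is infected at a time $V$ which, given the exit time $E>0$, is uniform on this interval. Symptoms start at $S=V+W$, where the incubation time $W$ is independent of $(E,V)$ and has distribution function $G_0$. For $n$ independent copies of $(E,S)$ the log likelihood is, up to a constant,

$$\sum_{i=1}^n\log\{G(S_i)-G(S_i-E_i)\}.\tag{1}$$

We take the day as the unit of time and assume throughout that time $0$, the start of the exposure, is also the start of a day. What can be learned about $G_0$ depends on how $E$ and $S$ are recorded.

1. *Both times are exact.* This is the continuous model of Groeneboom (2021). For exit times that stay away from zero and have a smooth density, Groeneboom (2024) showed that the MLE converges at rate $n^{1/3}$ to Chernoff's distribution. He also showed that the smoothed MLE (SMLE) is asymptotically normal at rate $n^{2/5}$, with a variance defined through an integral equation.

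2. *Both times are numbers of days.* This is how the Wuhan data are given. One can then only estimate the daily averages $\int_{k-1}^kG_0(x)\,dx$, for which Groeneboom (2023) gives $\sqrt n$ theory.

3. *The exit time is exact, but only the day $D=\lceil S\rceil$ of onset is known.* This is the subject of the present paper.

The third case is natural, because a departure time is printed on a ticket, whereas few patients can say at what hour a cough began. Groeneboom (2021, Section 4) mentions both the flight time and the hour of onset as possible refinements of the data, and then assumes that both are available. We ask whether the flight time alone is enough.

Let $\Gamma(x)=\int_{-\infty}^xG(y)\,dy$. For integers $k$ we have

$$P_G(D\le k\mid E=e)=\frac{\Gamma(k)-\Gamma(k-e)}{e}.\tag{2}$$

So variation in the hour of departure lets us see the convex function $\Gamma$ between the integers, and $G$ is its derivative. We use this to characterize identifiability (Proposition 1). Under conditions (C1)–(C3) below, we then derive the limit distributions of the MLE (Theorem 1) and of the two smooth estimators of Groeneboom (2021) (Theorem 2) at non-integer points. Theorem 3 shows that their rates are optimal, and that faster rates are possible at whole numbers of days if the exit time density is bounded away from zero near $0$.

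The likelihood of our model is a case of the doubly interval censored likelihood of Reich et al. (2009). It is written down in Groeneboom (2023), who sets continuous exit times aside and works with integer ones. The closest nonparametric model that we know of is the doubly censored current status model of Jewell et al. (1994), in which onset is checked only once. There, too, $G$ is essentially the derivative of what is observed, and van der Laan and Jewell (2001) proved consistency of the MLE and efficiency for smooth functionals.

Our limit process generalizes the "invelope" of Groeneboom et al. (2001a,b), and we follow their plan of passing to the limit in the optimality conditions. The additional difficulty is that points one day apart interact to first order. A similar interaction was noted for uniform deconvolution by Groeneboom and Jongbloed (2025). We handle it by an energy inequality which is iterated from large to small scales. This device comes from elliptic regularity theory (Giaquinta, 1983), and stopping the iteration at a random scale is familiar from stochastic homogenization (Armstrong and Smart, 2016). The theorems are proved in the Appendix.

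## 2. Identifiability and the nonparametric maximum likelihood estimator

All distribution functions $G$ are concentrated on $[0,\infty)$. We make the following assumption on the underlying one.

**(C1)** For some integer $m\ge1$, $G_0$ has a density $g_0$ which is continuous and positive on $(0,m)$ and zero elsewhere.

**Proposition 1.** *Assume (C1), and let the distribution of $E$ have compact support $\mathcal S$. The distribution of $(E,D)$ determines $G_0$ among all distribution functions if and only if $\mathcal S+\mathbb Z=\mathbb R$.*

*Proof.* Put $\gamma=\Gamma-\Gamma_0$. By (2) and continuity, $G$ and $G_0$ give the same distribution if and only if $\gamma(k-e)=\gamma(k)$ for all $k\in\mathbb Z$ and $e\in\mathcal S$. If $\mathbb Z-\mathcal S=\mathbb R$, the continuous function $\gamma$ then takes only countably many values, so $\gamma\equiv\gamma(0)=0$. Otherwise the closed periodic set $\mathbb Z-\mathcal S$ misses an open subinterval of $(0,1)$. A sufficiently small smooth function $\gamma\not\equiv 0$ with compact support in this subinterval gives a second distribution function $G_0+\gamma'$ with the same distribution of $(E,D)$. ∎

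Write $X=D-E$, $\bar G(x)=\Gamma(x)-\Gamma(x-1)$ and $a_G(k,x)=\bar G(k)-\bar G(x)$. By (2),

$$p_G(k\mid e):=P_G(D=k\mid E=e)=a_G(k,k-e)/e.\tag{3}$$

The MLE $\hat G_n$ is any measurably chosen maximizer, over all distribution functions, of

$$\ell(G)=\sum_{i=1}^n\log a_G(D_i,X_i).\tag{4}$$

It uses neither $m$ nor the distribution of $E$. Simply replacing $S_i$ by $D_i$ in (1) would waste the flight times: that criterion has a maximizer supported on the integers, where it depends on $E_i$ only through $\lceil E_i\rceil$.

We have $a_G=\int q_w\,dG(w)$, where

$$q_w(k,x)=(k-w)_+-(k-1-w)_+-(x-w)_++(x-1-w)_+ .$$

For $x<k$ this is nonnegative, continuous in $w$, and zero for $w\ge k$. So a maximizer exists by weak compactness. Write $\hat a_n=a_{\hat G_n}$ and $a_0=a_{G_0}$. Let $\mathbb P_n$ and $P_0$ be the empirical and the underlying distribution of $(D,X)$, and define

$$H_n(w)=1-\int\frac{q_w}{\hat a_n}\,d\mathbb P_n.\tag{5}$$

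The derivative of $\ell$ at $\hat G_n$, in the direction of the point mass at $w$, is $-nH_n(w)$. This gives the Fenchel conditions

$$0\le H_n(w)\le 1\quad(w\ge0),\qquad\int H_n\,d\hat G_n=0.\tag{6}$$

In particular, $\hat G_n$ has no mass beyond $\max_iD_i$.

The SMLE and the density estimate are defined as in Groeneboom (2021):

$$\tilde G_{nh}(t)=\int\mathbb K\Big(\frac{t-y}h\Big)\,d\hat G_n(y),\qquad \tilde g_{nh}(t)=\frac1h\int K\Big(\frac{t-y}h\Big)\,d\hat G_n(y).\tag{7}$$

Here $K$ is a symmetric probability density with support $[-1,1]$ and a Lipschitz second derivative on $\mathbb R$, and $\mathbb K(x)=\int_{-\infty}^xK(u)\,du$. The triweight kernel is an example. We write $G_{0h}$ and $g_{0h}$ for the expressions (7) with $G_0$ in place of $\hat G_n$.

## 3. The limit distribution of the MLE

Fix $\tau\in(0,1)$ and put $t_j=\tau+j$. Our assumptions on the exit time are as follows.

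**(C2)** $E$ has a bounded density $f_E$ which vanishes outside an interval $[0,M]$.

**(C3)** $f_E$ is twice continuously differentiable near each of the points $k-\tau$, $k=1,2,\dots$, and is positive at two consecutive ones.

The simulation model of Groeneboom (2021) has a Weibull distribution truncated to $[0,20]$ and exit times uniform on $[0,30]$. It satisfies (C1)–(C3) for every $\tau$.

Let $\pi_k(x)=f_E(k-x)/(k-x)$ for $x<k$, so that $P_0$ has density $\pi_k(x)a_0(k,x)$. Define

$$c_j=\sum_{k>t_j}\frac{\pi_k(t_j)}{\bar G_0(k)-\bar G_0(t_j)},\qquad j=0,\dots,m.\tag{8}$$

These numbers are positive by (C3), and finite because $\bar G_0$ is strictly increasing on $[0,m+1]$. Let $A$ be the $m\times(m+1)$ matrix with $(Az)_j=z_j-z_{j+1}$, $j=0,\dots,m-1$. For independent standard two-sided Brownian motions $B_0,\dots,B_m$, put

$$Q=A\,\mathrm{diag}(c_0,\dots,c_m)\,A^T,\qquad Z=A\,(\sqrt{c_0}B_0,\dots,\sqrt{c_m}B_m)^T.$$

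The matrix $Q$ is tridiagonal and positive definite, and it is the covariance matrix of $Z(1)$.

**Theorem 1.** *Assume (C1)–(C3). Almost surely there is exactly one pair of continuous functions $v,\lambda:\mathbb R\to\mathbb R^m$ such that:*

* *(a) $\lambda''=Qv+Z'$ in the sense of distributions;*
* *(b) $f_j(x)=v_j(x)+\frac12g_0(t_j)x^2$ is convex for each $j$;*
* *(c) $\lambda_j\ge0$ and $\int\lambda_j\,df_j'=0$ for each $j$;*
* *(d) $\int_{-R}^R(|v|^2+|\lambda|)\,dx=O(R^2)$ as $R\to\infty$.*

*The process $v$ is stationary and almost surely differentiable at $0$, and*

$$n^{1/5}\big(\hat G_n(t_j)-G_0(t_j)\big)_{j=0}^{m-1}\ \xrightarrow{\ \mathcal D\ }\ v'(0).$$

*Each component of $v'(0)$ has a symmetric, nondegenerate distribution.*

Conditions (a)–(c) are the Fenchel conditions of the formal least squares problem of minimizing $\frac12\int v^TQv\,dx+\int v^TdZ$ subject to (b). So there is one convex regression for each day, and neighboring days are coupled through $Q$. If $m=1$, a rescaling turns (a)–(c) into the conditions defining the invelope $\mathcal H$ of integrated Brownian motion plus $x^4$ (Groeneboom et al., 2001a). The limit is then distributed as

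$$\Big\{\frac{g_0(\tau)^3}{24^3(c_0+c_1)}\Big\}^{1/5}\mathcal H'''(0).$$

## 4. The SMLE, the density estimate and the optimal rates

In contrast with the continuous model, no integral equation has to be solved to find the variances of the smooth estimators. For $j=0,\dots,m-1$, define $\sigma_j^2$ by

$$\frac1{\sigma_j^2}=\Big(\sum_{i=0}^j\frac1{c_i}\Big)^{-1}+\Big(\sum_{i=j+1}^m\frac1{c_i}\Big)^{-1}.\tag{9}$$

**Theorem 2.** *Assume (C1)–(C3). Let $t=t_j$ with $0\le j<m$, and let the nonrandom bandwidth $h=h_n$ satisfy $nh^5\to\infty$.*

*(i) If $h=O(n^{-1/7})$, then*
$$\sqrt{nh^3}\,\{\tilde G_{nh}(t)-G_{0h}(t)\}\xrightarrow{\ \mathcal D\ }N\Big(0,\ \sigma_j^2\int K'(u)^2du\Big).$$

*(ii) If $h=O(n^{-1/9})$, then*
$$\sqrt{nh^5}\,\{\tilde g_{nh}(t)-g_{0h}(t)\}\xrightarrow{\ \mathcal D\ }N\Big(0,\ \sigma_j^2\int K''(u)^2du\Big).$$

If $g_0$ is continuously differentiable near $t$, then $G_{0h}(t)-G_0(t)=O(h^2)$, and $h\asymp n^{-1/7}$ gives the SMLE the rate $n^{2/7}$. If $g_0$ is twice continuously differentiable near $t$, then $h\asymp n^{-1/9}$ gives the density estimate the rate $n^{2/9}$.

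By Lemma 1(i) in the Appendix and the law of large numbers,

$$\hat c_j=\frac1{2nh}\sum_{i=1}^n\frac{1_{\{|X_i-t_j|\le h\}}}{\hat a_n(D_i,X_i)^2}$$

is consistent for $c_j$. Substitution in (9) therefore gives asymptotic pivots for $G_{0h}(t)$ and $g_{0h}(t)$.

To see whether the rates can be improved, let $0\le l<s$ be integers. Let $\mathcal G_s$ be the set of distribution functions $G$ on $[0,m]$ for which $G-G_0$ has a continuous $s$th derivative, bounded by $1$ in absolute value. With $f_E$ fixed, define

$$\mathcal R_n(t)=\inf_{T_n}\sup_{G\in\mathcal G_s}\mathbb E_G\big|T_n-G^{(l)}(t)\big|,$$

where $T_n$ ranges over all estimators based on $(E_i,D_i)$, $i=1,\dots,n$.

**Theorem 3.** *Assume (C1) and (C2), and let $G_0$ be $s$ times continuously differentiable near $t\in(0,m)$.*

*(i) If $t$ is not an integer and (C3) holds for its fractional part, then $\mathcal R_n(t)\asymp n^{-(s-l)/(2s+3)}$.*

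*(ii) If $t$ is an integer and $f_E$ is bounded away from zero on some interval $(0,\eta)$, then $\mathcal R_n(t)\asymp n^{-(s-l)/(2s+1)}$.*

The cases corresponding to our three estimators are given in Table 1.

| Target | $s$ | Rate in case (i) | Estimator with that rate | Rate in case (ii) |
|---|---|---|---|---|
| $G(t)$ | 1 | $n^{1/5}$ | MLE | $n^{1/3}$ |
| $G(t)$ | 2 | $n^{2/7}$ | SMLE | $n^{2/5}$ |
| $g(t)$ | 3 | $n^{2/9}$ | density estimate | $n^{2/7}$ |

*Table 1. Optimal rates under the conditions of Theorem 3.*

The gain at an integer $t$ comes from travelers with very short stays. For them the event $\{D\le t\}$ is nearly the event $\{W\le t\}$.

## 5. Concluding remarks

Recording the time of the outgoing flight turns a model in which only daily averages are identifiable into one in which the incubation time density can be estimated. Under (C1)–(C3), and with the smoothness assumed in Section 4, the MLE and the smooth estimators based on it have the optimal rates at non-integer points.

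We have not determined the behavior of the MLE at the integers. The upper bound in Theorem 3(ii) comes from a different estimator, which uses $f_E$. We have also not treated exposure intervals that start at varying times of day. The special role of the integers is tied to our assumption that they all start at the beginning of a day.

## 6. Appendix

In Sections 6.1–6.5 we assume (C1)–(C3). Put $\gamma_n=\hat\Gamma_n-\Gamma_0$ and $k_0=\lceil m+M\rceil$. Almost surely, all observations satisfy $D\le k_0$ and $X<m+1$.

Let $e_0$ and $e_0+1$ be the two points in (C3). Fix $\rho>0$ with $2\rho<\min(\tau,1-\tau)$ such that $f_E$ is twice continuously differentiable within distance $2\rho$ of each point $k-\tau$, and is positive on $J=[e_0-2\rho,e_0+2\rho]$ and on $J+1$.

The letter $C$ denotes constants which do not depend on $n$ and, unless stated otherwise, are nonrandom. First derivatives are right derivatives, and $\operatorname{osc}_Iu=\sup_{x,y\in I}|u(x)-u(y)|$.

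### 6.1. Preliminary bounds

**Lemma 1.**

*(i) $\max_{k\in\mathbb Z}|\gamma_n(k)|=O_p(n^{-3/10})$, and $\sup_{|y|\le2\rho}|\gamma_n(t_j+y)|=o_p(1)$ for every $j$.*

*(ii) $H_n(w)=o_p(1)$ for every $w\in[0,m]$.*

*(iii) With probability tending to one, $\hat G_n(t_m-\rho)=1$.*

*Proof.* (i) We use two known results. First, if a class of densities contains the true one and has Hellinger bracketing entropy $O(\varepsilon^{-\alpha})$, $0<\alpha<2$, then the Hellinger error of the MLE is $O_p(n^{-1/(2+\alpha)})$ (Wong and Shen, 1995, Theorem 2). Second, the monotone functions with values in $[0,1]$ have bracketing entropy at most $C/\varepsilon$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Consider the densities (3) for $G$ concentrated on $[0,k_0]$. Only finitely many $k$ occur. For $e\le\varepsilon^2$ we bracket $\sqrt{p_G}$ by $0$ and $1$, which adds $O(\varepsilon^2)$ to the squared size of a bracket. For $e>\varepsilon^2$ we use that $\sqrt{e\,p_G(k\mid e)}$ is monotone in $e$ with values in $[0,1]$, and that the measure $e^{-1}f_E(e)\,de$ has mass $O(\log(1/\varepsilon))$ there. So the entropy is $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})=O(\varepsilon^{-4/3})$. It follows that

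$$\sum_k\int|p_{\hat G_n}(k\mid e)-p_{G_0}(k\mid e)|\,f_E(e)\,de=O_p(n^{-3/10}).\tag{10}$$

Applying (2) at $(k,e)$ and at $(k+1,e+1)$, we get for each $k$

$$\int_J\big\{|\gamma_n(k)-\gamma_n(k-e)|+|\gamma_n(k+1)-\gamma_n(k-e)|\big\}\,de=O_p(n^{-3/10}).$$

Hence $\gamma_n(k+1)-\gamma_n(k)=O_p(n^{-3/10})$. This proves the first claim, since $\gamma_n$ is zero on $(-\infty,0]$ and constant on $[k_0,\infty)$. The same display now gives $\int_J|\gamma_n(k-e)|\,de=o_p(1)$. The second claim follows because $\gamma_n$ is 1-Lipschitz.

(ii) For fixed $\eta>0$, the functions $q_w/(a_G+\eta)$ are bounded and Lipschitz in $x$, uniformly in $G$. So they obey a uniform law of large numbers. By (10), $\int|\hat a_n-a_0|\,dP_0=o_p(1)$. Therefore

$$0\le H_n(w)\le1-\int\frac{q_w}{\hat a_n+\eta}\,d\mathbb P_n=1-\int\frac{q_w}{a_0+\eta}\,dP_0+o_p(1).$$

Since $w$ is in the support of $G_0$, we have $a_0>0$ wherever $q_w>0$. As $\eta\downarrow0$, the last integral therefore increases to $\sum_k\int q_w(k,x)\pi_k(x)\,dx$. This equals $1$, because the integrand is the density of $(D,X)$ when $W\equiv w$.

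(iii) Let $\nu_n$ be the measure with mass $1/\{n\hat a_n(D_i,X_i)\}\ge1/n$ at $X_i$. Away from the integers, (5) gives

$$H_n''(dw)=\nu_n(dw)-\nu_n(1+dw).\tag{11}$$

As all $X_i<m+1$, the function $H_n$ is convex on $[m,m+1]$ and, by (5), nondecreasing on $[m+1,\infty)$. Suppose that $\hat G_n(t_m-\rho)<1$. By (6), $H_n$ then has a zero $w^*\in(t_m-\rho,m+1]$, and its left derivative at $w^*$ is nonpositive. Hence

$$H_n(m)\ge\int_{(m,w^*)}(w-m)\,d\nu_n(w)\ge(\tau-2\rho)\,\mathbb P_n(t_m-2\rho<X<t_m-\rho).$$

The right side converges to a positive constant by (C3). By (ii), this inequality has probability tending to zero. ∎

### 6.2. The local form of the Fenchel conditions

Below, $|y|<\rho$, $0\le j\le m$, and sums over $k$ run over $t_j<k\le k_0$. On this range $a_0(k,t_j+y)$ is bounded away from zero. We work on the event that $\hat a_n\ge a_0/2$ on this range and $\hat G_n(t_m-\rho)=1$. By Lemma 1 its probability tends to one. On this event the weights

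$$\omega_{jk}(y)=\pi_k(t_j+y)/\hat a_n(k,t_j+y)$$

are bounded and Lipschitz with nonrandom constants, and $\sum_k\omega_{jk}$ is bounded away from zero. Also $\gamma_n(t_m+y)=\gamma_n(m+1)$ and $\gamma_n(t_0+y-1)=0$.

We split $\nu_n$ as follows:

$$\begin{aligned}\nu_n(t_j+dy)={}&\sum_k\frac{(\mathbb P_n-P_0)(D=k,\,X\in t_j+dy)}{\hat a_n(k,t_j+y)}+\sum_k\pi_k(t_j+y)\,dy\\&+\sum_k\omega_{jk}(y)\,(a_0-\hat a_n)(k,t_j+y)\,dy.\end{aligned}$$

Denote the first term by $\nu^0_{nj}(dy)$. The second term does not depend on $j$, so it cancels in (11). For the third term, write $\boldsymbol\gamma_n(y)=(\gamma_n(t_j+y))_{j=0}^{m-1}$. Then

$$(a_0-\hat a_n)(k,t_j+y)=(A^T\boldsymbol\gamma_n(y))_j-\kappa_{jk},$$

where $\kappa_{jk}=\gamma_n(k)-\gamma_n(k-1)-1_{\{j=m\}}\gamma_n(m+1)=O_p(n^{-3/10})$. Define

$$\hat Q_n(y)=A\,\mathrm{diag}\Big(\sum_k\omega_{jk}(y)\Big)_{j=0}^mA^T,\qquad \beta_n(y)=\hat Q_n(y)^{-1}A\Big(\sum_k\omega_{jk}(y)\kappa_{jk}\Big)_{j=0}^m.$$

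For $\mathbf H_n(y)=(H_n(t_j+y))_{j=0}^{m-1}$, we obtain from (11) the exact identity

$$\mathbf H_n''=\hat Q_n(\boldsymbol\gamma_n-\beta_n)+A\nu_n^0.\tag{12}$$

The matrix function $\hat Q_n$ is $C$-Lipschitz, its eigenvalues lie in $[1/C,C]$, and $\hat Q_n(0)\to Q$ in probability. The supremum norm and the Lipschitz constant of $\beta_n$ are $O_p(n^{-3/10})$.

Let $\delta=n^{-1/5}$, and let $L$ be the largest power of $2$ with $\delta L<\rho$. For $|x|\le L$ put

$$v_n(x)=\frac{\boldsymbol\gamma_n(\delta x)-\beta_n(0)}{\delta^2},\qquad r_n(x)=\frac{\beta_n(\delta x)-\beta_n(0)}{\delta^2},\qquad\lambda_n(x)=\frac{\mathbf H_n(\delta x)}{\delta^4}.$$

Put also $Q_n(x)=\hat Q_n(\delta x)$, $g_{nj}(x)=g_0(t_j+\delta x)$ and $Z_n=AY_n$, where

$$Y_{nj}(x)=\sum_k\int_0^x\frac{dU_{njk}(u)}{\hat a_n(k,t_j+\delta u)},$$

$$U_{njk}(x)=\delta^{-3}\int1_{\{D=k\}}\big(1_{\{X\le t_j+\delta x\}}-1_{\{X\le t_j\}}\big)\,d(\mathbb P_n-P_0).$$

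Then $v_{nj}'(x)=n^{1/5}(\hat G_n-G_0)(t_j+\delta x)$, and (12) and (6) become

$$\lambda_n''=Q_n(v_n-r_n)+Z_n',\tag{13}$$

$$\mu_{nj}:=v_{nj}''+g_{nj}\ge0,\qquad\lambda_{nj}\ge0,\qquad\int\lambda_{nj}\,d\mu_{nj}=0.\tag{14}$$

Here $1/C\le g_{nj}\le C$, and $|r_n(x)|\le\epsilon_n|x|$ with $\epsilon_n=O_p(n^{-1/10})$.

Consider an interval of probability $p$. The supremum of $|\mathbb P_n-P_0|$ over its subintervals has second moment at most $Cp/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Integration by parts therefore gives, for integers $-L\le i<L$,

$$\operatorname{osc}_{[i,i+1]}Z_n\le\xi_i:=C\sum_{j,k}\operatorname{osc}_{[i,i+1]}U_{njk},\qquad\mathbb E\,\xi_i^2\le C.\tag{15}$$

### 6.3. An energy inequality

We need two elementary inequalities. If $u$ is Lipschitz on an interval $I$, then

$$\sup_I\big(|I|^{-1}|u|+|u'|\big)\le C\Big(|I|^{-2}\int_I|u|\,dx+\operatorname{osc}_Iu'\Big).\tag{16}$$

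For affine $u$ this follows from scaling and the equivalence of norms. The general case follows by subtracting a tangent line.

Next, a convex function and its derivative are bounded on $[i,i+1]$ by a constant times its $L_1$ norm on $[i-1,i+2]$. By (14) this applies to $v_{nj}(x)+C(x-i)^2$, so that

$$\sup_{[i,i+1]}(|v_n|+|v_n'|)\le C\Big(1+\int_{i-1}^{i+2}|v_n|^2dx\Big)^{1/2}.\tag{17}$$

Define

$$\Phi(R)=\int_{-R}^R(|v_n|^2+|\lambda_n|)\,dx,\qquad N(R)=R+\int_{-R}^R|r_n|^2dx+\sum_{-R\le i<R}\xi_i^2.$$

**Lemma 2.** *There are nonrandom constants $\varepsilon_0,R_0,C_1>0$ such that, for all integers $R_0\le R\le L/2$ with $\Phi(2R)\le\varepsilon_0(2R)^5$,*

$$\Phi(R)\le2^{-10}\,\Phi(2R)+C_1N(2R).$$

*Proof.* Write $\Phi=\Phi(2R)$ and $N=N(2R)$. Let $0<\theta\le1/4$ and $R\ge1/\theta$. The constants $C$ below do not depend on $\theta$ or $R$.

On an interval $I\subset[-2R,2R]$ of length $\theta R$, (13), (15) and the Cauchy–Schwarz inequality give $\operatorname{osc}_I\lambda_n'\le C\sqrt{\theta R(\Phi+N)}$. By (16),

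$$\sup_{[-2R,2R]}\big(R^{-1}|\lambda_n|+|\lambda_n'|\big)\le C\Big\{(\theta R)^{-2}\Phi+\sqrt{\theta R(\Phi+N)}\Big\}.\tag{18}$$

Choose a smooth function $0\le\chi\le1$ which equals $1$ on $[-R,R]$, vanishes outside $[-3R/2,3R/2]$, and satisfies $|\chi'|\le C/R$ and $|\chi''|\le C/R^2$. Integrating by parts twice and using (14), we get

$$\int v_n^T\,d(\chi\lambda_n)'=\int\chi\lambda_n^T\,dv_n'=-\int\chi\,\lambda_n^Tg_n\,dx.$$

Substitution of (13) yields

$$\begin{aligned}\int\chi\,(v_n^TQ_nv_n+\lambda_n^Tg_n)\,dx={}&\int\chi\,v_n^TQ_nr_n\,dx-\int\chi\,v_n^T\,dZ_n\\&-\int v_n^T(2\chi'\lambda_n'+\chi''\lambda_n)\,dx.\end{aligned}$$

The left side is at least $\Phi(R)/C$, since the components of $\lambda_n$ are nonnegative. The first term on the right is at most $C\sqrt{\Phi N}$.

For the second term we integrate by parts on each unit interval $[i,i+1]$ that meets the support of $\chi$. By (15), (17) and the Cauchy–Schwarz inequality, it is at most $C\sqrt{N(R+\Phi)}\le C(N+\sqrt{\Phi N})$.

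The third term is at most $C\sqrt{\Phi/R}$ times the left side of (18). Using $\sqrt{\Phi N}\le\theta^{1/2}\Phi+\theta^{-1/2}N$, we arrive at

$$\Phi(R)\le C\Big(\theta^{1/2}+\theta^{-2}\sqrt{\Phi/R^5}\Big)\Phi+C\theta^{-1/2}N.$$

Choose first $\theta$ and then $\varepsilon_0$ sufficiently small, and take $R_0=1/\theta$. ∎

**Lemma 3.**

*(i) $\sup_{1\le R\le n^{1/10}}\Phi(R)/R^2=O_p(1)$.*

*(ii) If $R_n\to\infty$ is nonrandom and $R_n\le n^{1/10}$, then*
$$\int_{-R_n}^{R_n}(|v_n|^2+|r_n|^2+|\lambda_n'|)\,dx=O_p(R_n).$$

*Proof.* By Lemma 1(ii), (6) and dominated convergence, $\int_0^mH_n(w)\,dw=o_p(1)$. Since $\delta L\ge\rho/2$, Lemma 1(i) gives

$$\frac{\Phi(L)}{L^5}=(\delta L)^{-5}\int_{-\delta L}^{\delta L}\big(|\boldsymbol\gamma_n-\beta_n(0)|^2+|\mathbf H_n|\big)\,dy=o_p(1).$$

So we may assume that $\Phi(L)\le\varepsilon_0L^5$, and also that $\epsilon_n\le1$.

By (15), $\Xi_n=1+4\sum_i(1+|i|)^{-2}\xi_i^2$ is $O_p(1)$, and

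$$N(R)\le\Xi_nR^2+\epsilon_n^2R^3,\qquad1\le R\le L.\tag{19}$$

Hence there is a power of two $R_n^*\ge R_0$, with $R_n^*=O_p(1)$, such that $C_1N(2R)\le\varepsilon_0R^5/2$ for $R_n^*\le R\le L/2$. For such integers $R$, Lemma 2 shows that $\Phi(2R)\le\varepsilon_0(2R)^5$ implies $\Phi(R)\le\varepsilon_0R^5$. We can therefore apply Lemma 2 successively at $L/2,L/4,\dots,R_n^*$. As $L^5\ge n/C$, we find for all powers of two $R\in[R_n^*,L]$ that

$$\Phi(R)\le\frac{CR^{10}}n+C\sum_{i\ge1:\,2^iR\le L}2^{-10i}N(2^iR).\tag{20}$$

Uniformly in $R\le2n^{1/10}$, we have $R^{10}/n=O(1)$ and $\epsilon_n^2R^2=O_p(1)$. Part (i) now follows from (19), (20) and the monotonicity of $\Phi$.

For (ii), let $R$ be the power of two in $[R_n,2R_n)$. It exceeds $R_n^*$ with probability tending to one. By (15), the contribution of the $\xi_i^2$ to the right side of (20) has expectation $O(R)$. The remaining contributions are $O_p(R)$. So $\Phi(R)=O_p(R)$, and in the same way $N(R)=O_p(R)$. Finally, (13), (15) and (16), applied on unit intervals, give $\int_{-R}^R|\lambda_n'|\,dx\le C\{\Phi(R)+N(R)\}$. ∎

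### 6.4. Proof of Theorem 1

*Uniqueness.* Fix a continuous path $Z$ and two solutions $(v,\lambda)$ and $(\tilde v,\tilde\lambda)$ of (a)–(d). Put $u=v-\tilde v$ and $\Delta=\lambda-\tilde\lambda$. Then $\Delta''=Qu$ by (a). By (b) and (c),

$$\Delta_j\,du_j'=-\lambda_j\,d\tilde f_j'-\tilde\lambda_j\,df_j'\le0.$$

With $\chi$ as in Lemma 2, it follows that $\int u^T(\chi\Delta)''dx\le0$. That is,

$$\int\chi\,u^TQu\,dx\le-\int u^T(2\chi'\Delta'+\chi''\Delta)\,dx.$$

Let $\Psi(R)=\int_{-R}^R|u|^2dx$. We apply (16) to $\Delta$ on intervals of length $\theta R$ and use $\int_{-2R}^{2R}|\Delta|\,dx=O(R^2)$. This gives, for $R\ge1$ and $0<\theta\le1$,

$$\Psi(R)\le C\sqrt{\Psi(2R)/R}\,\Big\{\theta^{-2}+\sqrt{\theta R\,\Psi(2R)}\Big\},$$

where $C$ may depend on the two solutions, but not on $R$ or $\theta$. For a sufficiently small fixed $\theta$ we obtain $\Psi(R)\le\Psi(2R)/8+C'/R$. Since $\Psi(R)=O(R^2)$, iteration gives $\Psi(R)\le2C'/R$. As $\Psi$ is nondecreasing, $u=0$.

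Consequently $\Delta_j$ is affine and vanishes on the support of $df_j'$. This support is unbounded, since otherwise $v_j$ would be a parabola on a half-line, contradicting (d). So $\Delta=0$.

*Existence and convergence.* The processes $U_{njk}$ are local empirical processes on disjoint sets. They converge jointly, on compact intervals, to independent two-sided Brownian motions with variances $\pi_k(t_j)a_0(k,t_j)$ per unit time. This follows from the Lindeberg theorem and its functional version (van der Vaart and Wellner, 1996, Theorem 2.11.22). Integration by parts and Lemma 1(i) show that $Y_{nj}-\sum_kU_{njk}/a_0(k,t_j)$ tends to zero in probability, uniformly on compact intervals. Hence $Z_n$ converges in distribution to $Z$. Also $Q_n\to Q$, $r_n\to0$ and $g_{nj}\to g_0(t_j)$ in probability, uniformly on compact intervals.

By Lemma 3(i), (13) and (15)–(17), the functions $v_n,\lambda_n$ and their derivatives are bounded in probability on compact intervals. So $(v_n,\lambda_n)$ is tight for locally uniform convergence. Take any subsequence along which all these processes, together with the supremum in Lemma 3(i), converge jointly in distribution. By Skorohod's representation we may assume that the convergence is almost sure.

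Call the limit $(v,\lambda,Z)$. Equation (13) passes to the limit and gives (a). The measures $\mu_{nj}$ are nonnegative and converge as distributions, hence vaguely, to $v_j''+g_0(t_j)$. This gives (b). Together with the locally uniform convergence of $\lambda_n$ and (14), it also gives (c). Lemma 3(i) gives (d).

The same argument shows that the set of continuous triples $(v,\lambda,Z)$ satisfying (a)–(d) is a countable union of closed sets. By uniqueness, its projection on the last coordinate is injective. An injective continuous map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). So a solution exists for almost every path of $Z$ and is a Borel function of that path. All subsequential limits therefore have the same distribution, and $v_n$ converges in distribution to $v$.

*The derivative at zero.* A shift of $(v,\lambda)$ by $x_0$ solves (a)–(d) for the process $Z(x_0+\cdot)-Z(x_0)$. Its reflection solves (a)–(d) for $-Z(-\,\cdot)$. By uniqueness, $v$ is stationary and $v(-\,\cdot)$ is distributed as $v$. By (b), each path is differentiable outside a countable set. Fubini's theorem and stationarity then show that $v'(0)$ exists almost surely, and reflection shows that its distribution is symmetric.

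Derivatives of convergent convex functions converge at every point where the limit is differentiable. Applying this to $v_{nj}(x)+Cx^2$, we conclude that $v_n'(0)$ converges in distribution to $v'(0)$. This is the asserted limit.

Finally, suppose that $v_j'(0)=0$ almost surely. By stationarity $v_j$ is then constant, so $\lambda_j\equiv0$ by (c). By (a) the Brownian motion $Z_j$ would be differentiable, which is impossible. ∎

### 6.5. Proof of Theorem 2

Put $\psi(u)=K'(-u)$ in case (i) and $\psi(u)=K''(u)$ in case (ii). In both cases $\psi$ is Lipschitz, vanishes outside $[-1,1]$, and has integral zero. Let $R=h/\delta$. Then $R\to\infty$ and $R=O(n^{4/45})$, so Lemma 3(ii) applies to $2R$. Two integrations by parts show that the statistic in the theorem is the $j$th component of

$$\Theta_n=\sqrt{n/h}\int\psi(y/h)\,\boldsymbol\gamma_n(y)\,dy=R^{-1/2}\int\psi(x/R)\,v_n(x)\,dx.$$

We first show that

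$$\Theta_n^0:=R^{-1/2}\int\psi(x/R)\,r_n(x)\,dx=\sqrt{n/h}\int\psi(y/h)\,\beta_n(y)\,dy=o_p(1).\tag{21}$$

In case (i), the Lipschitz bound for $\beta_n$ gives $\Theta_n^0=O_p(n^{1/5}h^{3/2})=O_p(n^{-1/70})$.

In case (ii), define $\beta_n^0$ like $\beta_n$, with the same $\kappa_{jk}$, but with $a_0$ in place of $\hat a_n$ in all weights $\omega_{jk}$. By (C1) and (C3), its second derivative is uniformly $O_p(n^{-3/10})$. By (17) and Lemma 3(ii),

$$\sup_{|y|\le h}|\boldsymbol\gamma_n(y)|\le|\beta_n(0)|+\delta^2\,O_p(R^{1/2})=O_p(n^{-3/10}).$$

Thus $(\hat a_n-a_0)(k,t_j+y)=O_p(n^{-3/10})$ and $\beta_n(y)-\beta_n^0(y)=O_p(n^{-3/5})$, uniformly in $|y|\le h$. Since $K''$ is orthogonal to affine functions,

$$\Theta_n^0=O_p\big(\sqrt{nh}\,(n^{-3/10}h^2+n^{-3/5})\big)=o_p(1).$$

This proves (21). Next, (13) gives

$$\begin{aligned}Q_n(0)(\Theta_n-\Theta_n^0)={}&-R^{-1/2}\int\psi(x/R)\,dZ_n(x)-R^{-3/2}\int\psi'(x/R)\,\lambda_n'(x)\,dx\\&+R^{-1/2}\int\psi(x/R)\{Q_n(0)-Q_n(x)\}(v_n-r_n)(x)\,dx.\end{aligned}$$

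By Lemma 3(ii), the second term is $O_p(R^{-1/2})$. Since $|Q_n(x)-Q_n(0)|\le Ch$ for $|x|\le R$, the third is $O_p(hR^{1/2})=o_p(1)$.

In the first term we may replace $1/\hat a_n(k,t_i+\delta x)$ by $1/a_0(k,t_i)$. Indeed, their difference multiplied by $\psi(x/R)$ has total variation $o_p(1)$, and $\sup_{|x|\le R}|U_{nik}(x)|=O_p(R^{1/2})$ by the maximal inequality used for (15). After this replacement, the first term is $-A$ times the vector with components

$$\sqrt{n/h}\int\frac{\psi((X-t_i)/h)}{a_0(D,t_i)}\,d(\mathbb P_n-P_0),\qquad i=0,\dots,m.$$

By the Lindeberg theorem these converge to independent centered normal variables with variances $c_i\int\psi^2$. Since $Q_n(0)\to Q$ in probability,

$$\Theta_n\xrightarrow{\ \mathcal D\ }N\Big(0,\ Q^{-1}\int\psi(u)^2du\Big).$$

It remains to compute the diagonal of $Q^{-1}$. With $u_{-1}=u_m=0$,

$$\frac1{(Q^{-1})_{jj}}=\min_{u_j=1}u^TQu=\min_{u_j=1}\sum_{i=0}^mc_i(u_i-u_{i-1})^2.$$

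The only constraints are that the increments sum to $1$ over $i\le j$ and to $-1$ over $i>j$. By the Cauchy–Schwarz inequality, the minimum is the right side of (9). ∎

### 6.6. Proof of Theorem 3

Let $h=n^{-1/(2s+3)}$ in case (i) and $h=n^{-1/(2s+1)}$ in case (ii). We have to show that $\mathcal R_n(t)\asymp h^{s-l}$.

*Upper bound.* Let $e_0$ be as before in case (i), and let $e_0=0$ in case (ii). In both cases $k=t+e_0$ is an integer, and $f_E$ is bounded away from zero on $(e_0,e_0+h]$ for large $n$. Choose a bounded function $K^*$, vanishing outside $(0,1]$, with $\int u^iK^*(u)\,du=(l+1)!\,1_{\{i=l+1\}}$ for $i=0,\dots,s$. Put

$$T_n=\frac{(-1)^l}{nh^{l+2}}\sum_{i=1}^nK^*\Big(\frac{E_i-e_0}h\Big)\frac{E_i\,1_{\{D_i\le k\}}}{f_E(E_i)}.$$

By (2) and Taylor's formula, uniformly on $\mathcal G_s$,

$$\mathbb E_GT_n=\frac{(-1)^l}{h^{l+1}}\int K^*(u)\{\Gamma(k)-\Gamma(t-hu)\}\,du=G^{(l)}(t)+O(h^{s-l}).$$

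The variance is at most $C(e_0+h)^2/(nh^{2l+3})$, which is $O(h^{2(s-l)})$ in both cases.

*Lower bound.* Take a smooth function $\varphi$ with support in $[-1,1]$, $\varphi(0)=0$ and $\varphi^{(l+1)}(0)\ne0$. Put $\gamma(x)=h^{s+1}\varphi((x-t)/h)$ and $G_1=G_0+\gamma'$. After multiplying $\varphi$ by a small constant, we have $G_1\in\mathcal G_s$ for large $n$, and

$$G_1^{(l)}(t)-G_0^{(l)}(t)=h^{s-l}\varphi^{(l+1)}(0).$$

For large $n$ the function $\gamma$ vanishes at all integers, so

$$p_{G_1}(k\mid e)-p_{G_0}(k\mid e)=\{\gamma(k-1-e)-\gamma(k-e)\}/e.$$

This is nonzero only if $x=k-e$ lies within distance $h$ of $t$ or $t+1$. Near these points $\bar G_0'$ is bounded away from zero. Hence so is $p_{G_0}(k\mid e)=\{\bar G_0(x+e)-\bar G_0(x)\}/e$, uniformly in $0<e\le M$. The $\chi^2$ divergence for one observation is therefore at most

$$C\sum_k\int_0^Me^{-2}\gamma(k-e)^2\,de.$$

In case (i), $e$ stays away from zero wherever the integrand is nonzero, so the sum is $O(h^{2s+3})$. In case (ii) the same holds for the terms with $k\ne t$. The term $k=t$ is $O(h^{2s+1})$, because $|\gamma(t-e)|\le Ch^se\,1_{\{e\le h\}}$.

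In both cases the divergence is $O(1/n)$, so the $\chi^2$ divergence between the distributions of the full samples stays bounded. The sum of the two error probabilities of any test of $G_0$ against $G_1$ is then bounded away from zero (Tsybakov, 2009, Theorem 2.2). This gives $\mathcal R_n(t)\ge h^{s-l}/C$. ∎
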